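# Turning Discrepancy Lower Bounds into Hardness Results for Unions of Set Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Discrepancy problem, the elements of a set system must be colored $\pm1$ so that every set is nearly balanced. Charikar, Newman and Nikolov converted high-discrepancy examples into hard instances, provided that the examples resist even partial colorings.

We remove this proviso. Fix any class of set systems closed under deleting elements, duplicating elements and taking disjoint sums, and consider unions of $k\ge3$ of its members. From any such union, of discrepancy $h$, we obtain a reduction from 3-SAT to unions of $k$ members with gap $0$ versus $h/80$. The reduction uses advice that depends only on the example. It is linear in the size of the formula and does not use the PCP theorem. For $k=2$ the statement fails unless NP has polynomial-size circuits.

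Consequently, for fixed $k\ge3$, if the unions have polynomially many sets and worst-case discrepancy $\Theta(N^a\log^bN)$, then distinguishing zero from a constant fraction of the worst case is NP-hard under non-uniform reductions. We also show that, under the Exponential Time Hypothesis, distinguishing $0$ from $\Omega(\sqrt t)$ takes time $2^{\Omega(N)}$ for every fixed degree $t\ge4$.

## 1 Introduction

The discrepancy of a set system with $M\times N$ incidence matrix $A$ is
$$\operatorname{disc}(A)=\min_{\chi\in\{-1,1\}^N}\|A\chi\|_\infty .$$
For $M=O(N)$ it is $O(\sqrt N)$ [Spe85], and such a coloring can be found efficiently [Ban10]. Charikar, Newman and Nikolov [CNN11] proved that the promise of discrepancy zero does not help: distinguishing $0$ from $\Omega(\sqrt N)$ is NP-hard. They obtained analogous results for bounded degree and bounded shatter function. Their method remains the standard one [BN26, Section 7.1], and it has been adapted to multicolor discrepancy [MS21] and to Weaver's problem [SZ22].

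They also proposed a general program: take a high-discrepancy member of a class, and turn it into hardness of the same order for that class. Their Theorem 6 carries this out with two restrictions. It enlarges the class by taking unions. More seriously, the gap it produces is a partial-coloring discrepancy $D'_\infty$ of the example, which can stay bounded while the discrepancy tends to infinity (Section 6.2). Is there a class in which the promise of discrepancy zero lets an algorithm exploit this difference?

We show that, for unions of three or more systems, both restrictions can be removed at a polynomial cost in size.

Call a class $\mathcal W$ *closed* if it is preserved by deleting elements, duplicating elements and taking disjoint sums; Section 2 gives the exact definition. Let $\mathcal W_k$ consist of the unions of $k$ members of $\mathcal W$ on a common ground set. We call these members *layers*. Let $f_k(N)$ be the largest discrepancy of a member of $\mathcal W_k$ with at most $N$ elements.

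**Theorem 1 (Main Theorem)** *Let $\mathcal W$ be closed, let $k\ge3$, and let $A\in\mathcal W_k$ have $n$ elements. Given advice that depends only on $A$ and has size polynomial in that of $A$, one can map in polynomial time a 3-CNF formula with $m$ clauses to a system $B\in\mathcal W_k$ on $O(k^2n^6m)$ elements such that* **(1)** *$\operatorname{disc}(B)=0$ if the formula is satisfiable, and* **(2)** *$\operatorname{disc}(B)\ge\operatorname{disc}(A)/80$ otherwise.*

The output has the same number of layers as the example, and the constant is absolute. Together with an argument for polynomial growth, this determines the hardness threshold for a wide range of classes.

**Theorem 2** *Let $\mathcal W$ be a closed class whose $N$-element members have $N^{O(1)}$ sets, and fix $k\ge3$. Suppose that one of the following holds:*

*(a) $f_k(N^2)=O(f_k(N))$;*

*(b) there are $C,a>0$ with $f_k(n)\le C(n/N)^af_k(N)$ for all $n\le N$.*

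*Then distinguishing* **(1)** *$\operatorname{disc}(B)=0$ from* **(2)** *$\operatorname{disc}(B)=\Omega(f_k(N))$, for $B\in\mathcal W_k$ on $N$ elements, is NP-hard under non-uniform polynomial-time reductions. If instead we assume only*

*(c) $f_k(N)\le(\log N)^{O(1)}$,*

*then the same holds under non-uniform quasi-polynomial-time reductions.*

This gap is optimal up to a constant, since no input has discrepancy above $f_k(N)$. Conditions (a) and (b) cover every growth rate $\Theta(N^a\log^bN)$. Condition (c) applies without knowledge of the exact rate, for instance to unions of systems of axis-parallel boxes in a fixed dimension.

Because the main reduction is linear in $m$, it also gives optimal time bounds under the Exponential Time Hypothesis (ETH).

**Theorem 3** *Assume ETH.*

*(i) Let $\mathcal W$ be closed, let $k\ge3$, and suppose $f_k$ is unbounded. For each constant $D$, distinguishing discrepancy $0$ from discrepancy above $D$ in $\mathcal W_k$ takes time $2^{\Omega(N)}$.*

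*(ii) There are absolute constants $c,\varepsilon>0$ such that, for each fixed $t\ge4$, no algorithm running in time $O(2^{\varepsilon N/t^5})$ distinguishes discrepancy $0$ from discrepancy at least $c\sqrt t$ in systems of degree at most $t$.*

Part (ii) strengthens [CNN11, Theorem 4]. That reduction starts from a gap instance, so with Dinur's PCP [Din07] it gives $2^{N/\operatorname{polylog}N}$ under ETH.

Our proofs draw on several earlier ideas. The main gadget is suggested by the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [LSV86]. Chains of doubling equations are also a familiar device in lower bounds for integer programming; see, for example, [KPW20]. Lemma 2 is a variant of Doerr's comparison of hereditary discrepancies for different weights and numbers of colors [Doe04]. Case (b) of Theorem 2 uses the composition of [CNN11], and there our contribution is to show that a suitable example always exists.

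## 2 Preliminaries

We identify a set system with its incidence matrix, and ignore empty and repeated sets. Given a partial map $g$ from a new ground set to the elements of $W$, the *pullback* of $W$ is $\{g^{-1}(S):S\in W\}$. In matrix form it is $WT$, where $T$ is a 0-1 matrix with at most one 1 per column. This is the composition used in [CNN11]. The restriction $W_S$ to a subset $S$ of the elements is a special case. A *disjoint sum* places systems side by side on disjoint ground sets.

A class is *closed* if it is preserved by pullbacks and disjoint sums, and some member has a nonempty set. Such a class contains every family of pairwise disjoint sets. If $\mathcal W$ is closed, then so is $\mathcal W_k$. Members of $\mathcal W_k$ are always given with their layers.

The function $f_k$ is nondecreasing, and $f_k(1)=1$. It is also subadditive, since the parts of a ground set can be colored separately. For real $x$ we put $f_k(x)=f_k(\lfloor x\rfloor)$.

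Define the *biased discrepancy* of a system $A$ on $n$ elements by
$$w(A)=\min_{|\theta|\le1/2}\ \min_{\chi\in\{-1,1\}^n}\|A(\chi-\theta\mathbf 1)\|_\infty .$$
Taking $\theta=0$ shows that $w(A)\le n$. The Main Theorem will follow from the next statement, which needs no advice.

**Theorem 4** *Let $\mathcal W$ be closed and $k\ge3$. Given $A\in\mathcal W_k$ on $n$ elements and a 3-CNF formula with $m$ clauses, one can construct in deterministic polynomial time a system $B\in\mathcal W_k$ on $O(k^2n^3m)$ elements such that* **(1)** *$\operatorname{disc}(B)=0$ if the formula is satisfiable, and* **(2)** *$\operatorname{disc}(B)\ge w(A)/5$ otherwise.*

### 2.1 Overview

We represent a Boolean variable by the average color $\theta\in[-1,1]$ of a large block of elements. Linear equations between such averages are easy to enforce accurately. The difficulty is to keep $\theta$ away from zero.

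For this we attach a copy of the ground set of $A$ to the variable, and force its coloring $\chi$ to satisfy $A\chi\approx\theta A\mathbf1$. This costs nothing when $\theta=\pm1$, and costs $w(A)$ when $|\theta|\le1/2$. The copy is joined to the large blocks by ladders along which the block size doubles, so the errors form a geometric series. Each layer of $A$ has its own ladder, which keeps the number of layers at $k$.

### 2.2 Set Splitting

A *splitting instance* consists of clauses, each a set of two or four variables. The clauses are divided into three families, and clauses in the same family are disjoint. A $\pm1$ assignment *splits* a clause if it sums to zero on it. The instance is *splittable* if some assignment splits every clause.

We use the following known result ([Gur03, CGW05]; see [CNN11, Section 2.2]), and only in case (b) of Theorem 2. For some constants $b,\phi_0>0$, given clauses of size four in which each variable occurs at most $b$ times, it is NP-hard to tell whether all clauses can be split or every assignment leaves at least a $\phi_0$ fraction unsplit.

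**Lemma 1** *(i) A 3-CNF formula with $m$ clauses can be converted in polynomial time to a splitting instance with $O(m)$ clauses that is splittable if and only if the formula is satisfiable.*

*(ii) For some $\phi>0$, it is NP-hard to distinguish splittable instances from those in which every assignment leaves at least a $\phi$ fraction of the clauses unsplit.*

**Proof:** Any list of clauses of sizes two and four can be put in the required form. Replace a variable that has $d$ occurrences by $v_1,\dots,v_{2d-1}$. Add the clauses $\{v_i,v_{i+1}\}$ alternately to the first and second families. Use $v_1,v_3,\dots$ for the occurrences, and put the original clauses in the third family. This preserves splittability and increases the size by a constant factor.

If each variable occurred at most $b$ times and an assignment leaves $U$ of the new clauses unsplit, then reading each variable from its $v_1$ leaves at most $bU$ original clauses unsplit. This proves (ii).

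For (i) we use the textbook reduction to one-in-three satisfiability. Introduce a variable for each literal, a clause $\{x,\bar x\}$ for each complementary pair, and one more variable $\tau$. Replace $a\vee b\vee c$ by
$$\{\tau,\bar a,p,q\},\qquad\{\tau,b,q,r\},\qquad\{\tau,\bar c,r,s\},$$
with $p,q,r,s$ new. By symmetry we may assume $\tau=1$. Each of these clauses then requires exactly one of its other variables to equal $1$. The three requirements can be met if and only if at least one of $a,b,c$ equals $1$. □

## 3 Biased Discrepancy

A system with large discrepancy may be easy to color at some bias $\theta\ne0$. We show that, for each bias, one of its restrictions is hard to color.

**Lemma 2** *For every system $A$ on $n$ elements, there is a disjoint sum $A^*$ of $8n+1$ restrictions of $A$ with $w(A^*)\ge\operatorname{disc}(A)/16$.*

**Proof:** We may assume $\operatorname{disc}(A)\ge1$. Put
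$$\lambda=\max_{y\in[-1,1]^n}\min_\chi\|A(\chi-y)\|_\infty,\qquad h(\theta)=\max_S\min_\chi\|A_S(\chi-\theta\mathbf1)\|_\infty ,$$
where $\chi$ ranges over colorings. Note that $h(-\theta)=h(\theta)$. Fix $|\theta|\le1/2$, and let $p=(1-|\theta|)/2\in[1/4,1/2]$.

Take $y\in[-1,1]^n$, and let $\chi_1$ be its sign vector, with ties broken arbitrarily. Since $p\le1/2$, we can write $y=p\chi_1+(1-p)y'$ with $y'\in[-1,1]^n$. Choose a coloring $\chi_2$ with $\|A(\chi_2-y')\|_\infty\le\lambda$.

Every entry of $p\chi_1+(1-p)\chi_2$ is $\pm1$ or $\pm\theta$. Rounding the entries equal to $\theta$, and then those equal to $-\theta$, costs at most $2h(\theta)$. Hence $\lambda\le(1-p)\lambda+2h(\theta)$, and
$$\operatorname{disc}(A)\le\lambda\le8h(\theta).$$

For each multiple $\theta$ of $1/(8n)$ in $[-1/2,1/2]$, choose a restriction attaining $h(\theta)$. Let $A^*$ be their disjoint sum. Every bias in this interval is within $1/(16n)$ of one of these multiples, and such a change of bias changes a row sum by at most $1/16$. Thus $w(A^*)\ge\operatorname{disc}(A)/8-1/16\ge\operatorname{disc}(A)/16$. □

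If $A\in\mathcal W_k$, then $A^*\in\mathcal W_k$, and $A^*$ has at most $9n^2$ elements. Theorem 1 therefore follows from Theorem 4, with $A^*$ as the advice.

## 4 Proof of Theorem 4

Let $W_1,\dots,W_k$ be the layers of $A$, on the ground set $[n]$. Convert the formula to a splitting instance by Lemma 1(i). Put $r=kn+3$, and let $Q=2^L$ be the least power of two with $Q\ge4nr$.

A *bundle of width $s$* is a list of $n$ disjoint blocks, each consisting of $s$ new elements. For bundles $X_1,\dots,X_q$, let $W_j[X_1,\dots,X_q]$ be the pullback of $W_j$ under the map that sends the $i$th block of each bundle to $i$. Once a coloring is fixed, we also write $X\in\mathbb Z^n$ for the vector of block sums of a bundle $X$. The discrepancy of the coloring on $W_j[X_1,\dots,X_q]$ is then
$$\|W_j(X_1+\dots+X_q)\|_\infty .$$

We build $B$ from *constraints*, each of which is either such a pullback or a single set. Every constraint receives a label in $[k]$. The first two steps below are performed separately for each variable $v$.

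**Ladders.** Create a bundle $X$ of width 1, called the *core*. For each $j\in[k]$, choose labels $j',j''$ so that $j,j',j''$ are distinct. Create new bundles $Z_0,\dots,Z_L$ and $Y_t,Y'_t$ for $0\le t<L$, where a bundle with subscript $t$ has width $2^t$. Add these constraints, which form the $j$th ladder:

| Constraint | Label |
|---|---|
| $W_j[X,Z_0]$ | $j$ |
| $W_j[Z_t,Y_t]$, for $0\le t<L$ | $j'$ |
| $W_j[Z_t,Y'_t]$, for $0\le t<L$ | $j''$ |
| $W_j[Y_t,Y'_t,Z_{t+1}]$, for $0\le t<L$ | $j$ |

The $k$ ladders share only the core. No bundle is used twice with the same label, and each top bundle $Z_L$ is used only once.

**Ties.** Create a block of $Q$ elements for each occurrence of $v$ in a clause, and reserve label 1 at each of them. These blocks, together with the $kn$ blocks of the top bundles, are the *terminals* of $v$. There are at most $r$ terminals, all of size $Q$.

Arrange the terminals in a row, and insert a new *spacer* block of size $Q$ between consecutive ones. For each adjacent terminal and spacer, add their union as a set. Label these sets from left to right. Each must avoid the label of the preceding set and the label used by the ladder, or reserved, at its terminal. This is possible because $k\ge3$.

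**Clauses.** For each clause, add the union of its two or four occurrence blocks as a set with label 1.

Constraints with the same label use disjoint sets of elements, and each constraint belongs to $\mathcal W$. Hence each label defines a member of $\mathcal W$, and $B\in\mathcal W_k$. Each variable contributes $O(knQ)=O(k^2n^3)$ elements, and the construction takes polynomial time.

**Lemma 3** *If the instance is splittable, then $\operatorname{disc}(B)=0$.*

**Proof:** Let $\sigma$ split every clause. Give color $\sigma_v$ to the core of $v$, its bundles $Y_t,Y'_t$, and its spacers. Give color $-\sigma_v$ to its bundles $Z_t$ and its occurrence blocks. In every ladder constraint the vectors of block sums add to zero. Every tie is balanced, and the set of a clause $C$ has sum $-Q\sum_{v\in C}\sigma_v=0$. □

**Lemma 4** *If $B$ has a coloring of discrepancy $D<w(A)/5$, then the instance is splittable.*

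**Proof:** Fix a variable $v$, and write the sum on its first terminal as $-Q\theta_v$. Then $|\theta_v|\le1$. Consecutive terminals share a spacer, so their sums differ by at most $2D$. Hence
$$\text{every terminal of }v\text{ has sum within }2rD\text{ of }-Q\theta_v. \tag{1}$$

Consider the $j$th ladder of $v$, and write $\|u\|=\|W_ju\|_\infty$. The identity
$$2Z_t-Z_{t+1}=(Z_t+Y_t)+(Z_t+Y'_t)-(Y_t+Y'_t+Z_{t+1})$$
gives $\|2Z_t-Z_{t+1}\|\le3D$. Therefore
$$\|Z_0-Z_L/Q\|\le\sum_{t=0}^{L-1}2^{-t-1}\|2Z_t-Z_{t+1}\|\le3D .$$
By (1), every entry of $Z_L/Q+\theta_v\mathbf1$ has absolute value at most $2rD/Q\le D/(2n)$. It follows that
$$\|X-\theta_v\mathbf1\|\le\|X+Z_0\|+\|Z_0-Z_L/Q\|+\|Z_L/Q+\theta_v\mathbf1\|\le D+3D+D/2 .$$

The vector $X\in\{-1,1\}^n$ and the number $\theta_v$ are the same for all $k$ ladders. So $\|A(X-\theta_v\mathbf1)\|_\infty\le5D<w(A)$, and the definition of $w(A)$ forces
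$$|\theta_v|>1/2\quad\text{for every }v. \tag{2}$$

Now take a clause $C$. Applying (1) to its occurrence blocks, and using $D<n/5$, we get
$$\Big|\sum_{v\in C}\theta_v\Big|\le\frac{(8r+1)D}{Q}\le\frac{9D}{4n}<\frac12 .$$
By (2), a clause of size two with equal signs would have absolute sum above $1$. A clause of size four with at least three equal signs would have absolute sum above $3/2-1=1/2$. Thus the assignment $v\mapsto\operatorname{sign}\theta_v$ splits every clause. □

Theorem 4 follows, and with it Theorem 1.

## 5 Matching the Worst Case

We now prove Theorem 2. The bound on the number of sets ensures that an $n$-element example can be supplied as advice of size $n^{O(1)}$.

### 5.1 Slowly Growing Discrepancy

Given a formula with $m$ clauses and a number $n\ge m$, apply Theorem 1 to a system attaining $f_k(n)$. For large $m$, the output has $N\le n^8$ elements and gap $f_k(n)/80$. It therefore suffices to choose $n$ with $f_k(n^8)=O(f_k(n))$.

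In case (a), take $n=m$.

In case (c), suppose $f_k(x)\le C\log^bx$ for large $x$, and put $n_j=m^{8^j}$. If $f_k(n_{j+1})>8^{b+1}f_k(n_j)$ for all $j<J$, then
$$8^{(b+1)J}\le f_k(n_J)\le C(8^J\log m)^b,$$
so $8^J\le C\log^bm$. Hence some $n_j\le m^{C\log^bm}$ satisfies $f_k(n_j^8)\le8^{b+1}f_k(n_j)$. We take $n=n_j$.

### 5.2 Polynomially Growing Discrepancy

In case (b) a polynomial increase in size is too costly. We show instead that $\mathcal W$ contains examples to which the composition of [CNN11] applies.

**Definition 1** *A system $A$ on $n\ge1$ elements is $(\gamma,R)$-robust if $\|Au\|_\infty\ge R$ for every $u\in[-1,1]^n$ with $\|u\|_2^2\ge\gamma n$.*

In the next two lemmas, $f$ is the worst-case discrepancy function of an arbitrary closed class. The first is a known form of the rounding theorem of [LSV86]; compare [BN26, Theorem 1.5].

**Lemma 5** *Let $A$ be a member with at most $n$ elements, and let $y$ be a vector with entries in $[-1,1]$ at $\ell_1$-distance at most $s$ from a coloring $\chi_0$. Then some coloring $\chi$ satisfies*
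$$\|A(\chi-y)\|_\infty\le\sum_{j\ge0}2^{-j}f(\min\{n,2^js\})\le2f(n).$$

**Proof:** By approximation, assume that $y$ has dyadic entries. Process $j$ in decreasing order, down to $0$, maintaining that the entries of $y-\chi_0$ are multiples of $2^{-j}$. At most $2^js$ of them are odd multiples. On those coordinates, add $2^{-j}$ times an optimal coloring of the restriction, or its negative. Both choices keep $y$ in the cube. The distance $\|y-\chi_0\|_1$ is affine on the cube, so one choice does not increase it, and we make that choice. After step $0$, $y$ is a coloring. □

**Lemma 6** *Suppose $f$ satisfies (b), and let $0<\gamma\le1$. There is $c>0$ such that, for every $n$, some member with between $cn$ and $n$ elements is $(\gamma,cf(n))$-robust.*

**Proof:** Choose $\delta\in(0,1)$ so small that
$$\sum_{j\ge0}2^{-j}\min\{1,C(2^{j+1}\delta)^a\}\le1/2,$$
and put $c_0=\gamma\delta^2/4$. Let $A$ attain $f(n)$, and suppose that no restriction of $A$ is $(\gamma,c_0f(n))$-robust.

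Start from $y=0$. While $S=\{i:|y_i|\le1-\delta\}$ has more than $\delta n$ elements, take a vector $u$ witnessing that $A_S$ is not robust. Choose its sign so that $\langle y,u\rangle\ge0$, and add $\delta u$ to $y$. This keeps $y$ in the cube and increases $\|y\|_2^2$ by at least $\gamma\delta^3n$. So there are at most $1/(\gamma\delta^3)$ steps, and at the end $\|Ay\|_\infty\le f(n)/4$.

The final $y$ is within $\ell_1$-distance $2\delta n$ of a coloring. Lemma 5 and the choice of $\delta$ give $\operatorname{disc}(A)\le3f(n)/4$, a contradiction.

Thus some restriction, on $n'$ elements, is $(\gamma,c_0f(n))$-robust. Its discrepancy is at least $c_0f(n)$, so (b) gives $c_0\le C(n'/n)^a$. Hence $n'=\Omega(n)$. □

**Lemma 7** *If $k$ is fixed and $f_k$ satisfies (b), then $f_1=\Theta(f_k)$.*

**Proof:** Clearly $f_1\le f_k$. Apply Lemma 6 to $\mathcal W_k$ with $\gamma=4^{-k}/18$. We obtain a $(\gamma,cf_k(n))$-robust system $A=W_1\cup\dots\cup W_k$ on $d\le n$ elements.

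For each tuple of colorings $(\chi_1,\dots,\chi_k)$, consider the set of $y\in[0,1]^d$ such that $\|W_j(y-\chi_j)\|_\infty\le2f_1(n)$ for all $j$. By Lemma 5 these sets cover $[0,1]^d$, so one of them has volume at least $2^{-kd}$.

A Euclidean ball of radius $\sqrt{\gamma d}$ has volume at most $(2\pi e\gamma)^{d/2}<2^{-kd}$. So that set contains points $y,y'$ with $\|y-y'\|_2^2\ge\gamma d$, and
$$cf_k(n)\le\|A(y-y')\|_\infty\le4f_1(n).\qquad\square$$

To finish case (b), take an instance from Lemma 1(ii) with $s$ clauses. By Lemma 7, $f_1$ satisfies (b). For a suitable $n=O(s)$, Lemma 6 gives a $(\phi/24,cf_1(n))$-robust system $W\in\mathcal W$ on $d$ elements, where $s\le d\le n$. This system is the advice.

Take $\lfloor d/s\rfloor$ disjoint copies of the instance, so that there are between $d/2$ and $d$ clauses. Let $T_1,T_2,T_3$ be the incidence matrices of the three clause families, each padded with zero rows to have $d$ rows. Following [CNN11], put
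$$B=WT_1\cup WT_2\cup WT_3 .$$
Repeating a layer if necessary, we have $B\in\mathcal W_k$.

A splittable instance gives discrepancy zero. In the other case, every coloring $\chi$ leaves at least $\phi d/6$ clauses of some family $h$ unsplit. Then $u=T_h\chi/4$ lies in $[-1,1]^d$ and has $\|u\|_2^2\ge\phi d/24$. Thus $\operatorname{disc}(B)\ge4cf_1(n)$.

Finally, $B$ has $N\le4n$ elements, so $f_k(N)\le4f_k(n)=O(f_1(n))$. This proves Theorem 2.

## 6 Consequences and Limits

### 6.1 Exponential Time

**Proof of Theorem 3:** By the sparsification lemma [IPZ01], ETH implies that 3-SAT with $m$ clauses cannot be solved in time $O(2^{\eta m})$, for some $\eta>0$.

For (i), apply Theorem 1 to a fixed system of discrepancy above $80D$. The advice has constant size, and $N=O(m)$.

For (ii), we may assume that $t$ is a power of two. Let $H$ be the Sylvester–Hadamard matrix of order $t$, let $J$ be the all-ones matrix, and put $A=(H+J)/2$. The proof of [CNN11, Lemma 1] shows that $4\|Au\|_2^2\ge t\sum_{i>1}u_i^2$ for every real $u$. For $|\theta|\le1/2$, all entries of $\chi-\theta\mathbf1$ have absolute value at least $1/2$. Hence $w(A)\ge\sqrt{t-1}/4$.

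Let $\mathcal W$ consist of the families of pairwise disjoint sets, and regard each row of $A$ as a layer. Theorem 4 with $k=n=t$ gives a system of degree at most $t$ on $O(t^5m)$ elements, with gap $\sqrt{t-1}/20$. □

### 6.2 An Example with Easy Partial Colorings

Let $\mathcal W$ consist of the disjoint sums of chains of nested sets. Each layer is then a family of intervals of one permutation. So $f_k(N)=\Theta(\log N)$ for fixed $k\ge3$, by the upper bound of Bohus [Boh90] and the lower bound of Newman and Nikolov [NN11].

The gap in [CNN11, Theorem 6] is
$$D'_\infty(A)=\min\{\|Ax\|_\infty:x\in\{0,\pm2,\pm4\}^n,\ \|x\|_2^2\ge\gamma n\},$$
for a constant $\gamma\le1$. The usual pigeonhole argument shows that it is bounded on $\mathcal W_k$. Cut each permutation into pieces of a large constant length $\ell$. For large $n$, the sums on the pieces take at most $(\ell+1)^{k\lceil n/\ell\rceil}\le2^{n/10}$ joint values. A Hamming ball of radius $n/4$ has fewer than $2^{0.9n}$ points, so two colorings with the same sums differ in more than $n/4$ places. Their difference shows that $D'_\infty(A)\le4\ell$.

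Theorem 4, in contrast, gives the full logarithmic gap without advice. Let $A$ consist of the prefixes of the preorder, inorder and postorder of a complete binary tree of depth $h$. Fix $u=\chi-\theta\mathbf1$ with $|\theta|\le1/2$. For a leaf, let $P_1,P_2,P_3$ be the sums of $u$ over the nodes that precede it in the three orders. A node that is not an ancestor of the leaf precedes it in all three orders or in none. Therefore
$$P_1-2P_2+P_3=\sum_{v:\ \text{path turns left at }v}u_v-\sum_{v:\ \text{path turns right at }v}u_v .$$

As in Kunisky's tree matrices [Kun23], descend from the root, turning left exactly when $u_v>0$. The right-hand side is then at least $h/2$, so $w(A)\ge h/8$.

With $h=\lceil\log_2m\rceil$, it follows that distinguishing $0$ from $\Omega(\log N)$ in $\mathcal W_3$ is NP-hard. These systems have shatter function at most $3s+1$, a case in which [CNN11, Theorem 5] gives only a constant gap.

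### 6.3 Two Layers Do Not Suffice

Given a closed class $\mathcal W$, add all singletons to each member, and let $\mathcal W^\circ$ consist of the pullbacks of the resulting systems. This class is closed, and its worst-case discrepancy is at least that of $\mathcal W$.

**Theorem 5** *For every closed class $\mathcal W$, one can decide in polynomial time whether a member of $\mathcal W^\circ_2$ has discrepancy zero.*

**Proof:** In each layer, the minimal nonempty sets are the nonempty preimages of singletons. They are pairwise disjoint, and every set of the layer is a union of them. If one of them has odd size, the discrepancy is positive.

Otherwise, pair up the elements within each minimal set. The two layers give two matchings, whose union is a bipartite graph. A proper 2-coloring of this graph balances every set. □

For example, take $\mathcal W$ to be the class of three-layer systems from Section 6.2. The sets of a member of $\mathcal W^\circ_2$ are intervals of eight permutations, so its worst-case discrepancy is $\Theta(\log N)$. Yet discrepancy zero is easy to recognize. Hence Theorems 1 and 2 fail for $k=2$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

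One case remains open. For intermediate growth rates, such as $f_k(N)=\exp(\sqrt{\log N})$, Theorem 1 gives a gap of $\Omega(f_k(N^{1/8}))$, and we do not know whether $\Omega(f_k(N))$ is always attainable.
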